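\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A short proof of optimality conditions for private signals\\
in two-link affine routing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a planner who sends private route recommendations to the users of two parallel links with random affine delays. Cianfanelli, Ambrogio and Como showed that the planner can induce the system optimum whenever the slopes are known and the free-flow delays are independent and uniform on $[0,1]$. Their proof computes the obedience constraints explicitly, case by case. We replace it by two pointwise inequalities, which express that the system optimum is a minimizer and that it is monotone in the difference of the free-flow delays. The argument only needs this difference to have zero mean given the slopes. The equality case of the first inequality also yields their moment conditions for optimality, under their support assumption, in which we correct a misprint.
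\end{abstract}

\begin{keywords}
Bayesian routing games, private signals, obedience constraints.
\end{keywords}

\section{Introduction}\label{sec:intro}

Drivers who choose their own routes ignore the delay they cause to others, so the total travel time at equilibrium is usually larger than necessary. If road conditions are random and only a planner observes them, the planner can try to remove this loss by privately recommending a route to each driver. The recommendations must be \emph{obedient}: no driver should expect to gain by disregarding them. A basic question is when the system optimum itself can be recommended obediently.

Das, Kamenica and Mirka \cite{das} showed by examples that information design can reduce congestion. Tavafoghi and Teneketzis \cite{tav} gave conditions for optimality on two links, one of which has a random delay. For two parallel links with random affine delays, Cianfanelli, Ambrogio and Como \cite{cac} obtained results of two kinds. Their Theorems 1 and 2 characterize optimality by two moment inequalities, under a support assumption meant to keep the system optimum from saturating. Their Theorem 3 allows saturation: for known slopes and free-flow delays uniform on the unit square, optimality always holds. Optimality conditions were later extended to many parallel links in \cite{ifac}, and to networks with injective link-path incidence matrix in \cite{acc}.

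Most of the work in \cite{cac} goes into Theorem 3. Its proof cuts the unit square into up to three regions and separates three regimes for the slopes. Integration then leads to quartic polynomials in the slopes, and the signs of two of them are supported by plots. We are not aware of a different proof in the literature.

In this paper we prove that theorem by a single chain of two inequalities, displayed in \eqref{eq:chain}. The chain treats both obedience constraints and all slopes at once, and leaves no integral to compute except the mean difference of the free-flow delays. It therefore applies whenever this difference has zero mean given the slopes. It was observed in \cite{cac} that a zero-mean difference independent of the slopes suffices \emph{under} the support assumption; our proof shows that the assumption can be dropped. We also recover Theorems 1 and 2 of \cite{cac}, whose original proofs are already short. The support assumption of the former contains a misprint, and we show by an example that it has to be corrected.

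The ingredients are classical. The description of the system optimum by marginal costs is found in \cite{beckmann}, and the special form of these costs for affine delays is exploited in \cite{rt}. First-order conditions of the system optimum are also used to study obedience in \cite{acc}, the work closest to ours in method. Our second inequality is the usual proof of a case of Chebyshev's covariance inequality \cite{hlp}. Our contribution is to notice that the two combine, because saturation can only push the first-order condition in the direction that favors obedience. None of the cited results is used in the proofs.

Section \ref{sec:model} sets up the model and the problem. Section \ref{sec:results} proves the three theorems, numbered as their counterparts in \cite{cac}. Section \ref{sec:conclusion} concludes.

\subsection{Notation}
We write $\R_+=[0,\infty)$ and $[u]_0^1=\max\{0,\min\{u,1\}\}$. Expectation under the prior is denoted by $\E$. A prime denotes the derivative with respect to the flow.

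\section{Model and problem formulation}\label{sec:model}

\subsection{Model}
A unit mass of users travels on two parallel links with delay functions
$$
\tau_e(f_e)=a_ef_e+b_e,\qquad e\in\{1,2\}.
$$
The network state $(a,b)$ is a random element of $\R_+^2\times\R_+^2$, and we set $x=b_1-b_2$. A flow is identified with the fraction $p\in[0,1]$ of users on link 1. In a given state, the total travel time and the difference between the two delays are
\begin{align*}
J(p)&=p\,\tau_1(p)+(1-p)\,\tau_2(1-p)\\
&=(a_1+a_2)p^2+(x-2a_2)p+a_2+b_2,\\
D(p)&=\tau_1(p)-\tau_2(1-p)=(a_1+a_2)p+x-a_2.
\end{align*}
The \emph{system optimum} $f^*$ minimizes $J$ over $[0,1]$ in every state. If $a_1+a_2>0$, then $J$ is a strictly convex quadratic, whose unique minimizer over $[0,1]$ is
\begin{equation}\label{eq:opt}
f^*(a,x)=\left[\frac{2a_2-x}{2(a_1+a_2)}\right]_0^1 .
\end{equation}
If $a_1=a_2=0$, then $J$ is affine with slope $x$, and we take $f^*=1$ for $x<0$ and $f^*=0$ otherwise. For every $a$, the function $f^*(a,x)$ is non-increasing in $x$.

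\subsection{Problem formulation}
A \emph{policy} is a measurable function $\pi$ of the state with values in $[0,1]$. It gives the fraction of users who are told to take link 1; the others are told to take link 2. Its cost is $C(\pi)=\E[J(\pi)]$. We assume throughout that $0<C(f^*)<\infty$, as is needed to define the price of anarchy. Each user knows the prior, the policy and her own recommendation.

\begin{problem}\label{prob}
Minimize $C(\pi)$ over the policies of finite cost that are \emph{obedient}, i.e., satisfy
\begin{equation}\label{eq:ob}
\E[(\pi-q)D(\pi)]\le0,\qquad q\in\{0,1\}.
\end{equation}
\end{problem}\smallskip

By Bayes' rule, the constraint with $q=0$ says that users sent to link 1 do not expect to gain by switching, and the one with $q=1$ says the same for link 2. Both integrands are at most $J(\pi)$, so the expectations exist in $[-\infty,\infty)$. Expanding $J$ and $D$ gives \cite[Problem 2]{cac}, up to an additive constant in the objective.

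The \emph{price of anarchy} is $PoA=C(\pi^*)/C(f^*)$, where $\pi^*$ solves Problem \ref{prob}. Thus $PoA=1$ means that some obedient policy has cost $C(f^*)$.

\begin{remark}\label{rem:red}
Every policy satisfies $J(\pi)\ge J(f^*)$ in every state. Hence, if $f^*$ is obedient, it solves Problem \ref{prob} and $PoA=1$. The converse holds when $a_1+a_2>0$ almost surely. Indeed, the minimizer of $J$ is then unique, so a policy of cost $C(f^*)$ equals $f^*$ almost surely.
\end{remark}

\section{Optimality on two parallel links}\label{sec:results}
Section \ref{sec:arb} proves a pointwise bound and derives the moment conditions from its equality case. Section \ref{sec:det} specializes them to known slopes. Section \ref{sec:unif}, which relies on the bound but not on the moment conditions, treats the uniform prior.

\subsection{Arbitrary prior}\label{sec:arb}

\begin{lemma}\label{lem}
In every state, and for $q\in\{0,1\}$,
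\begin{equation}\label{eq:key}
2(f^*-q)D(f^*)\le x\,(f^*-q),
\end{equation}
with equality if $J'(f^*)=0$.
\end{lemma}
\begin{proof}
The formulas for $J$ and $D$ give $2D=J'+x$. So the left side of \eqref{eq:key} minus the right side is $(f^*-q)J'(f^*)$. This is non-positive, because moving from the minimizer $f^*$ towards $q$ cannot decrease $J$.
\end{proof}

\begin{theorem}\label{thm1}
Suppose that, almost surely, $a_1+a_2>0$ and
\begin{equation}\label{eq:supp}
-2a_1\le x\le 2a_2 .
\end{equation}
Then $PoA=1$ if and only if
\begin{equation}\label{eq:mom}
\E\left[\frac{2a_2x-x^2}{a_1+a_2}\right]\le0,\qquad
\E\left[\frac{-2a_1x-x^2}{a_1+a_2}\right]\le0,
\end{equation}
and in that case $\pi^*=f^*$ almost surely.
\end{theorem}
\begin{proof}
By \eqref{eq:supp}, the fraction in \eqref{eq:opt} lies in $[0,1]$. Hence $J'(f^*)=0$ and \eqref{eq:key} is an equality. The integrands in \eqref{eq:mom} are $2xf^*$ and $2x(f^*-1)$, so \eqref{eq:mom} says exactly that $f^*$ is obedient. Remark \ref{rem:red} gives the claim.
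\end{proof}

\begin{remark}\label{rem:misprint}
In \cite[Theorem 1]{cac}, positivity of $a_1+a_2$ is implicit in \eqref{eq:mom}, and the support assumption is printed as
\begin{align*}
\max\operatorname{supp}(x)&\le 2\min\operatorname{supp}(a_2),\\
\min\operatorname{supp}(x)&\ge-2\max\operatorname{supp}(a_1).
\end{align*}
It is used there to rule out saturation, for which the last $\max$ should be a $\min$. So corrected, it implies \eqref{eq:supp}. Without the correction the statement is false. Let $(a_1,a_2,b_1,b_2)$ equal $(1,1,0,4)$ or $(2,1,0,1)$, each with probability $1/2$. The printed assumption holds, and the expectations in \eqref{eq:mom} are $-13/2$ and $-3/2$. However, $f^*=1$ in the first state, while $f^*=1/2$ and $D(f^*)=-1/2$ in the second. Thus $\E[(f^*-1)D(f^*)]=1/8$, and $f^*$ is not obedient.
\end{remark}

\subsection{Known slopes and arbitrary prior}\label{sec:det}
For known slopes the misprint has no effect, and only two moments of $x$ matter.

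\begin{theorem}\label{thm2}
Let $a\ne0$ be deterministic, and let $x\in[-2a_1,2a_2]$ almost surely. Then $PoA=1$ if and only if
$$
2a_2\E[x]\le\E[x^2]\quad\text{and}\quad -2a_1\E[x]\le\E[x^2],
$$
and in that case $\pi^*=f^*$ almost surely.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm1} and multiply \eqref{eq:mom} by the positive constant $a_1+a_2$.
\end{proof}

\subsection{Uniform prior and priors with equal means}\label{sec:unif}
We now allow the system optimum to saturate, and make no assumption on the support.

\begin{theorem}\label{thm3}
If $x$ is integrable and $\E[x\mid a]=0$ almost surely, then $f^*$ is obedient and $PoA=1$. In particular, if $b$ is uniform on $[0,1]^2$, then $PoA=1$ for every deterministic $a\in\R_+^2$.
\end{theorem}
\begin{proof}
Since $f^*$ is non-increasing in $x$, we have $x\,(f^*(a,x)-f^*(a,0))\le0$. Together with Lemma \ref{lem}, this gives, for $q\in\{0,1\}$,
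\begin{equation}\label{eq:chain}
\begin{aligned}
2(f^*-q)D(f^*)&\le x\,\big(f^*(a,x)-q\big)\\
&\le x\,\big(f^*(a,0)-q\big).
\end{aligned}
\end{equation}
The last term is $x$ times a bounded function of $a$, so its expectation is zero. Hence $f^*$ satisfies \eqref{eq:ob}, and $PoA=1$ by Remark \ref{rem:red}. For deterministic $a$ and uniform $b$, the hypothesis holds because $\E[b_1]=\E[b_2]$.
\end{proof}

\begin{remark}\label{rem:sharp}
Equal means are also necessary if optimality is to hold for all known slopes. Fix a prior under which $b$ is integrable and $\E[x]\ne0$, and take $a=(t,t)$ with $t>0$. Then $f^*=[1/2-x/(4t)]_0^1$ and $D(f^*)=2t(f^*-1/2)+x$, so $|D(f^*)|\le 3|x|/2$. As $t\to\infty$, we have $f^*\to1/2$ and $D(f^*)\to x/2$ for every $b$. By dominated convergence,
$$
\E[(f^*-q)D(f^*)]\to(1-2q)\,\E[x]/4,
$$
which is positive for one $q\in\{0,1\}$. By Remark \ref{rem:red}, optimality fails for all large $t$.
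\end{remark}

\section{Conclusion}\label{sec:conclusion}
On two parallel links with affine delays, the optimality theorems of \cite{cac}, with the support assumption corrected, all follow from the identity $2D=J'+x$. Without saturation, $J'$ vanishes at the system optimum, and the identity gives the moment conditions. With saturation, the term $J'$ has the sign that favors obedience. Monotonicity then gives optimality whenever the free-flow delays have equal means given the slopes, and the uniform prior is one such case.

The first inequality in \eqref{eq:chain} comes from a first-order condition, which is available on any network. The second depends on how the system optimum responds to the free-flow delays. A natural next question is which topologies admit a substitute for it.

\end{document}
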